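# Counting Close Pairs: Short Proofs for Minimum Bandwidth and Minimum-Length Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two approximation guarantees of Blum, Konjevod, Ravi and Vempala for ordering a graph by a random projection of a semi-definite relaxation. For minimum bandwidth, one counting inequality yields their ratio $O(\sqrt{n/b}\,\log n)$ with probability $1-o(1)$, where $b$ is the value of the relaxation. It also yields the better ratio $O(\sqrt{n/b}\,\log^{3/4} n)$ in expectation. For minimum-length ordering, we recover their expected ratio $O(\log^{3/2} n)$ without case analysis. The algorithms are unchanged.

## 1 Introduction

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with at least one edge. In an ordering of $V$, the *dilation* of an edge is the difference between the positions of its endpoints. Two objectives will concern us.

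1. *Minimum Bandwidth*: minimize the largest dilation. We write $b^*$ for the optimum.
2. *Minimum-length Linear Ordering*: minimize the *length*, which is the square root of the sum of the squared dilations. We write $OPT$ for the optimum.

Blum, Konjevod, Ravi and Vempala [2] solve a semi-definite program (SDP) and sort the resulting vectors along a random line. Their main theorem bounds the ratio for bandwidth by $O(\sqrt{n/b}\,\log n)$ with high probability, where $b$ is the SDP value. Their second theorem bounds the expected ratio for length by $O(\log^{3/2} n)$.

We prove both theorems from scratch. The bandwidth proof uses only the density and the tail of a single normal variable. One projection achieves the stated ratio with probability $1-O(1/\sqrt{\log n})$, whereas the argument in [2] gives constant probability. The best of $O(\log n)$ projections achieves $O(\sqrt{n/b}\,\log^{3/4}n)$ with probability $1-1/\mathrm{poly}(n)$.

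The closest earlier argument is Feige's [6]. He bounds the bandwidth by counting the $k$-sets of vertices that a volume-respecting embedding, followed by a random projection, sends into a short interval. Dunagan and Vempala [5] combined this method with semi-definite programming to reach the ratio $\log^{3+o(1)}n$. Distel et al. [3, Theorem 16] state Feige's bound for general $k$.

Our count is Feige's with $k=2$. What we add is that it applies directly to the SDP solution, with no embedding theorem, and makes the geometric lemmas of [2] unnecessary. The harmonic sums that we use, and the outline of the proof for length, come from [2]. Our embedding of the path uses bump functions at all dyadic scales, an idea familiar from Assouad [1] and Rao [10]. Volume-respecting embeddings of paths are also studied in [8].

Minimum bandwidth is NP-hard [9], and it is NP-hard to approximate within any constant factor even on caterpillars [4].

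## 2 The Semi-Definite Relaxation

Both programs are taken from [2]. Their variables are vectors $v_1,\dots,v_n\in R^n$.

### 2.1 Bandwidth

The *bandwidth SDP* is

$$
\begin{aligned}
\min\quad & b && &(1)\\
v_i\cdot v_j &\ge 0 && \forall i,j &(2)\\
|v_i| &= n && \forall i &(3)\\
|v_i-v_j| &\le b && \forall (i,j)\in E &(4)\\
\sum_{j\in S}|v_i-v_j|^2 &\ge \tfrac1{12}|S|(|S|+1)(|S|+2)\quad && \forall i,\ \forall S\subseteq V\setminus\{i\}. &(5)
\end{aligned}
$$

We make explicit that $i\notin S$, since $S=\{i\}$ would make the program infeasible. Taking $|S|=1$ shows that $|v_i-v_j|^2\ge 1/2$ for $i\ne j$. In particular $b^2\ge 1/2$.

**Fact 1** *If $|v_i-v_j|\ge\sqrt2\,|i-j|$ for all $i,j$, then (5) holds.*

Indeed, the $p$th smallest value of $|i-j|$ over $j\in S$ is at least $p/2$. With $s=|S|$, the left side of (5) is therefore at least $\sum_{p\le s}p^2/2=s(s+1)(2s+1)/12$, which is at least the right side.

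Now number the vertices in an optimal order and put $v_j=n(\cos\frac{\pi j}{2n},\sin\frac{\pi j}{2n})$, as in [2]. These vectors satisfy (2) and (3). The distance $|v_i-v_j|=2n\sin\frac{\pi|i-j|}{4n}$ lies between $\sqrt2\,|i-j|$ and $\frac\pi2|i-j|$. Hence (5) holds, and the optimal value satisfies $b\le\frac\pi2 b^*$.

### 2.2 Minimum-length ordering

Let $A(i,j,k)$ be the area of the triangle $v_iv_jv_k$, and fix any constant $\epsilon>0$. The *length SDP* minimizes $\sum_{(i,j)\in E}|v_i-v_j|^2$ subject to (2), (5) and

$$
\sum_{k\in S}A^2(i,j,k)\ \ge\ \epsilon\,|v_i-v_j|^2\,|S|^3\qquad \forall i\ne j,\ \forall S\subseteq V\setminus\{i,j\}. \tag{6}
$$

We write $OPT_{SDP}^2$ for its optimal value. Implied constants for this problem may depend on $\epsilon$.

Since $v_i\neq v_j$, constraint (6) says that $\sum_{k\in S}\min_t|v_k-(1-t)v_i-tv_j|^2\ge4\epsilon|S|^3$. The left side is a minimum of linear functions of the Gram matrix, so the constraint is convex. Both (5) and (6) can be separated by sorting their summands, and so the ellipsoid method applies [7]. A feasible solution within a constant factor of optimal is enough for everything below.

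## 3 The Algorithm

1. Compute a solution $v_1,\dots,v_n$ of the appropriate SDP.
2. Draw a standard Gaussian vector $g\in R^n$, and set $y_i=v_i\cdot g$.
3. Output the vertices in increasing order of $y_i$.

The direction of $g$ is uniform, so this is exactly the random-line rounding of [2]. The $v_i$ are distinct, so ties have probability zero.

### 3.1 Overview of Bandwidth analysis

Choose a width $W$ that no projected edge is likely to exceed, and call two vertices *close* if their projections differ by at most $W$. An edge of dilation $B$ and projected length at most $W$ produces more than $B^2$ ordered close pairs. By (5), each vertex is close to only $O(W\log n)$ others in expectation. Comparing the two counts gives $B^2\lesssim nW\log n$.

## 4 Approximation Guarantees

Throughout, $H=1+\frac12+\dots+\frac1n\le1+\ln n$. One lemma handles both (5) and (6).

**Lemma 1** *Let $c>0$ and $m\le n$. If $a_1,\dots,a_m\ge0$ satisfy $\sum_{j\in S}a_j^2\ge c^2|S|^3$ for every $S\subseteq\{1,\dots,m\}$, then all $a_j$ are positive and $\sum_j 1/a_j\le H/c$.*

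**Proof.** Sort the numbers in increasing order and take $S=\{1,\dots,p\}$. Then $p\,a_p^2\ge c^2p^3$, so $a_p\ge cp$. □

The right side of (5) is at least $|S|^3/16$. Thus (5) implies, for every $i$,

$$
\sum_{j\ne i}\frac1{|v_i-v_j|}\le4H. \tag{7}
$$

The difference $y_i-y_j$ is normal with mean $0$ and standard deviation $d=|v_i-v_j|$. Its density is less than $1/(2d)$. This and the usual tail bound give the following.

**Fact 2** *For $i\neq j$, $d=|v_i-v_j|$ and $W>0$,*

$$
\Pr\big[|y_i-y_j|\le W\big]\le W/d,\qquad \Pr\big[|y_i-y_j|>W\big]\le2e^{-W^2/(2d^2)}.
$$

### 4.1 Bandwidth

**Theorem 1** *Let $v_1,\dots,v_n$ and $b$ satisfy (4) and (5). The bandwidth $B$ of the ordering found by random projection satisfies*

$$
\mathbf E[B^2]\le12\,nbH\sqrt{\ln n}+1=O(nb\log^{3/2}n).
$$

*For an optimal solution of the bandwidth SDP, it follows that:*

*(a) $B/b^*=O(\sqrt{n/b}\,\log n)$ with probability $1-O(1/\sqrt{\log n})$;*

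*(b) the ratio $O(\sqrt{n/b}\,\log^{3/4}n)$ is achieved in expectation by one projection, and with probability at least $1-4^{-t}$ by the best of $t$ independent projections.*

*Both ratios are also valid with $b^*$ in place of $b$.*

**Proof.** Set $W=3b\sqrt{\ln n}$. Let $N$ count the ordered pairs $i\ne j$ with $|y_i-y_j|\le W$, and let $M$ count the edges with $|y_i-y_j|>W$. We always have

$$
B^2\le N+n^2M. \tag{8}
$$

If $M\ge1$, this holds because $B<n$. If $M=0$, an edge of dilation $B$ spans $B+1$ vertices whose projections lie in an interval of length $W$, and so $N\ge(B+1)B$.

By Fact 2, together with (7) and (4) respectively,

$$
\mathbf E[N]\le\sum_i\sum_{j\ne i}\frac W{|v_i-v_j|}\le4nHW,\qquad
\mathbf E[M]\le\binom n2\cdot2n^{-9/2}\le n^{-2}.
$$

Taking expectations in (8) proves the bound on $\mathbf E[B^2]$.

By Markov's inequality, $B>\sqrt{nb}\,\ln n$ has probability $O(1/\sqrt{\log n})$, and $B>2\sqrt{\mathbf E[B^2]}$ has probability at most $1/4$. Also $\mathbf E[B]\le\sqrt{\mathbf E[B^2]}$. Finally, $b\le\frac\pi2b^*$ shows that $\sqrt{nb}/b^*$ is both $O(\sqrt{n/b})$ and $O(\sqrt{n/b^*})$. The remaining claims follow. □

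### 4.2 Minimum-length ordering

We first compare the SDP with the optimum, and then bound the loss in rounding.

**Lemma 2** $OPT_{SDP}^2=O(OPT^2\log n)$.

**Proof.** Number the vertices in an optimal order. Introduce one coordinate for each scale $r\in\{\frac12,1,2,4,\dots\}$ with $r\le n$ and each integer multiple $x$ of $r$. Map vertex $k$ to the vector $u_k$ with coordinates

$$
u_k(r,x)=\max\{0,\ r-|k-x|\}.
$$

Each coordinate is 1-Lipschitz in $k$, and each $u_k$ has at most two nonzero coordinates per scale. Therefore

$$
|u_i-u_j|^2\le4(\log_2n+2)\,|i-j|^2. \tag{9}
$$

Fix $i$ and $j$, possibly equal. For $k\notin\{i,j\}$, let $\delta_k=\min\{|k-i|,|k-j|\}$. Choose the scale $r$ with $\delta_k/4<r\le\delta_k/2$, and a multiple $x$ of $r$ with $|k-x|\le r/2$. The coordinate $(r,x)$ is at least $r/2$ at $u_k$. It vanishes at $u_i$ and $u_j$, because $i$ and $j$ are at distance at least $3r/2$ from $x$. It therefore vanishes on their affine hull, and

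$$
\operatorname{dist}\big(u_k,\operatorname{aff}\{u_i,u_j\}\big)\ge\delta_k/8. \tag{10}
$$

Put $v_k=\lambda u_k$ with $\lambda=12+128\sqrt\epsilon$. These vectors span at most $n$ dimensions, and they satisfy (2) because their coordinates are nonnegative. The case $i=j$ of (10) gives $|v_k-v_i|\ge\frac32|k-i|$, so (5) holds by Fact 1.

For $i\ne j$, inequality (10) gives $A(i,j,k)\ge\lambda\delta_k|v_i-v_j|/16$. At most four vertices share a value of $\delta_k$, so the $p$th smallest value over $k\in S$ is at least $p/4$. Hence

$$
\sum_{k\in S}A^2(i,j,k)\ge\Big(\frac\lambda{64}\Big)^2|v_i-v_j|^2\sum_{p\le|S|}p^2\ge\epsilon\,|v_i-v_j|^2|S|^3,
$$

which is (6). The solution is thus feasible, and summing (9) over the edges bounds its value. □

**Lemma 3** *Let $u,a,c\in R^n$ with $n\ge3$, and suppose the triangle with vertices $0,a,c$ has area $A>0$. Then*

$$
\Pr\big[\,|a\cdot g|\le|u\cdot g|\ \text{ and }\ |c\cdot g|\le|u\cdot g|\,\big]\le|u|^2/A.
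$$

**Proof.** Take a three-dimensional subspace containing $u$, $a$ and $c$. The event depends only on the direction of the component of $g$ in this subspace. We may therefore replace $g$ by a uniform point $x$ in the unit ball of the subspace. The event then implies $|a\cdot x|\le|u|$ and $|c\cdot x|\le|u|$.

In the plane spanned by $a$ and $c$, the map $x\mapsto(a\cdot x,c\cdot x)$ multiplies areas by $2A$. The two inequalities thus define a parallelogram of area $2|u|^2/A$ in that plane. The points of the ball that satisfy them lie in a prism of height 2 with this cross-section. The prism has volume $4|u|^2/A$, and the ball has volume $4\pi/3>4$. □

**Lemma 4** *If $v_1,\dots,v_n$ satisfy (5) and (6), then the dilation $Y_{ij}$ of an edge $(i,j)$ after random projection satisfies $\mathbf E[Y_{ij}^2]=O(|v_i-v_j|^2\log^2n)$.*

**Proof.** Write $Y=Y_{ij}$. The edge spans $Y$ vertices $k\ne i$, counting $j$, and each has $|y_k-y_i|\le|y_j-y_i|$. They form $Y(Y-1)$ ordered pairs of distinct vertices. For each possible pair $(k,l)$, apply Lemma 3 with $u=v_j-v_i$, $a=v_k-v_i$ and $c=v_l-v_i$. This gives

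$$
\frac{\mathbf E[Y(Y-1)]}{|v_i-v_j|^2}\le\sum_{k\ne i}\ \sum_{l\ne i,k}\frac1{A(i,k,l)}\le\sum_{k\ne i}\frac H{\sqrt\epsilon\,|v_i-v_k|}\le\frac{4H^2}{\sqrt\epsilon}.
$$

The second inequality is Lemma 1 applied to (6), which also shows that the areas are positive. The third is (7). To finish, use $Y^2\le2Y(Y-1)+1$ and $1\le2|v_i-v_j|^2$. □

**Theorem 2** *With the length SDP, the algorithm outputs an ordering of expected length $O(\log^{3/2}n)\cdot OPT$.*

**Proof.** Let $L$ be the length of the output. By Lemma 4 and then Lemma 2,

$$
(\mathbf E[L])^2\le\mathbf E[L^2]=\sum_{(i,j)\in E}\mathbf E[Y_{ij}^2]=O(OPT_{SDP}^2\log^2n)=O(OPT^2\log^3n).
$$

□

## 5 What has been simplified?

The bandwidth analysis in [2] cuts the line into strips, bounds a second moment in each strip, and takes a union bound over the strips. It must therefore estimate the chance that two points land in a *prescribed* interval. That is a conditional, two-dimensional calculation on the sphere, and it relies on (2) and (3).

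Inequality (8) asks only whether two points land near *each other*, which is a question about one normal variable. The strips disappear, and Lemma 1 and Fact 2 above take the place of Lemmas 1, 3, 4, 5 and 7 of [2].

Feige's route needs a volume-respecting embedding of the graph metric and an estimate for sums of reciprocal volumes over $k$-sets. Neither occurs in the proof of Theorem 1. His bound at $k=2$, in the form given in [3], is $O(\sqrt n\,D\eta\log^2n)$ for local density $D$ and distortion $\eta$. It does not imply Theorem 1.

For length, the single coordinate that proves (10) replaces the inductive case analysis in the appendix of [2]. Lemma 3 replaces the three-point estimate of [2]. It compares the two projections with the actual random length of the projected edge, so there is no need to substitute a typical length.

## 6 Conclusions and further work

Both guarantees follow from counting the pairs of vertices spanned by an edge. The rounding analysis never uses (2) or (3), so these constraints can be dropped. In the bound on $\mathbf E[B^2]$, the factor $\sqrt{\log n}$ comes from the longest projected edge and the factor $H$ comes from (7). We do not know whether the factor $H$ can be removed.
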